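# Asymptotically Tight Exponential Bounds for Sparse Linear Complementarity Problems under SETH

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear complementarity problem (LCP) of order $n$ can be solved by trying $2^n$ complementary index sets. We determine asymptotically how much of this search can be avoided for $k$-LCP, in which no row of the matrix has more than $k$ nonzero entries. For fixed $k$, we give a deterministic $\mathrm O^*(c_k^n)$ time algorithm, where $c_k=2-(4-o(1))/(k2^k)$ as $k\to\infty$. Assuming the Strong Exponential Time Hypothesis (SETH), we show for every $k\ge3$ that no base below $(2^{k-1}-1)^{1/(k-1)}$ is possible. The two bounds agree asymptotically, including the constant 4. We also find the threshold for average sparsity: for every $\delta>0$, a base below 2 is attainable with $(3-\delta)n$ nonzero entries in total, and under SETH it is unattainable with $(3+\delta)n$.

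## 1 Introduction

Let $M\in\mathbb Q^{n\times n}$ and $q\in\mathbb Q^n$. The *linear complementarity problem* of *order* $n$ asks for vectors $w,z\in\mathbb R^n$ with

$$w=Mz+q,\qquad w,z\ge0,\qquad w^\top z=0. \tag{1}$$

It covers linear programming, convex quadratic programming and bimatrix games [6], and deciding its solvability is NP-complete [5]. Once we choose for each $i$ which of $w_i$ and $z_i$ vanishes, (1) becomes a linear system. This gives an $\mathrm O^*(2^n)$ time algorithm, where $\mathrm O^*$ suppresses factors polynomial in the input length. Smaller bases are known under assumptions on the minors of $M$, for instance for P-matrices [19].

Sumita, Kakimura and Makino [17] classified the LCP by sparsity. Following them, we write *$k$-LCP* for the case where every row of $M$ has at most $k$ nonzero entries. They proved that 2-LCP is strongly NP-hard and that its sign-balanced case is polynomially solvable. They also reduced an arbitrary LCP of order $n$ to a 3-LCP of order $\mathrm O(n^3)$. Parameterized algorithms have been studied for sparse LCP [18] and for sparse bimatrix games [9].

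These results leave open how much sparsity helps once the problem is NP-hard. We measure this by the base of the exponential running time, and we are not aware of earlier work that determines its dependence on $k$. Our first theorem is an unconditional upper bound.

**Theorem 1.** *There are constants $c_k<2$ with*

$$c_k=2-\frac{4-o(1)}{k2^k}\qquad(k\to\infty)$$

*such that, for every fixed $k$, $k$-LCP of order $n$ can be solved deterministically in $\mathrm O^*(c_k^n)$ time.*

The *Strong Exponential Time Hypothesis* (SETH) [11] states that for every $\varepsilon>0$ there is a clause width for which satisfiability of CNF formulas with $m$ variables cannot be decided in $\mathrm O^*(2^{(1-\varepsilon)m})$ time. Although SETH concerns growing clause width, it gives an explicit bound for each fixed $k$.

**Theorem 2.** *Assume SETH, and let $k\ge3$ and $c<(2^{k-1}-1)^{1/(k-1)}$. Then solvability of $k$-LCP cannot be decided in $\mathrm O^*(c^n)$ time. This holds even if every column also has at most $k$ nonzero entries and the data are integers written in unary.*

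Since $(2^{k-1}-1)^{1/(k-1)}=2(1-2^{1-k})^{1/(k-1)}$, the two theorems match.

**Corollary 1.** *Under SETH, the infimum of all $c$ such that $k$-LCP is solvable in $\mathrm O^*(c^n)$ time is*

$$2-\frac{4+o(1)}{k2^k}\qquad(k\to\infty).$$

For comparison, $k$-SAT can be solved with base $2-\Omega(1/k)$ [16]. Under SETH, short rows therefore help exponentially less than short clauses. The match in Corollary 1 is asymptotic, and we do not determine the optimal base for any single $k\ge2$.

If the number of entries per row is bounded only on average, there is a threshold at three.

**Theorem 3.** *Let $\delta>0$.*

*(a) For some $c<2$, LCP with at most $(3-\delta)n$ nonzero entries in $M$ can be solved in $\mathrm O^*(c^n)$ time.*

*(b) Under SETH, there is no such $c<2$ for LCP with at most $(3+\delta)n$ nonzero entries in $M$.*

Table 1: Bounds on the optimal base for $k$-LCP.

| $k$ | 3 | 4 | 5 | $k\to\infty$ |
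|---|---|---|---|---|
| upper bound | $<2$ | $<2$ | $<2$ | $2-(4-o(1))/(k2^k)$ |
| lower bound under SETH | 1.732 | 1.912 | 1.967 | $2-(4+o(1))/(k2^k)$ |

Both bounds come from the same observation. Suppose that we have chosen the rows that hold with equality. A typical variable occurs in $k-1$ rows other than its own, so with probability $2^{1-k}$ none of these rows is chosen. Our algorithm postpones the choice for such a variable and makes it later by a local computation. The expensive choices are those that leave almost no variable to postpone, and they form a fraction of at most about $\exp(-2^{1-k}n/k)$. Related counts appear in exact algorithms for graphs of bounded degree [3]. Here the main difficulty is to handle singular submatrices and zero diagonal entries without losing a constant factor in the saving.

For the lower bound, we arrange the variables in chains of blocks of size $k-1$. A real number passes along a chain as long as no block is entirely zero, which allows $2^{k-1}-1$ states per block. By the Chinese remainder theorem, one network of such chains checks many different sets of clauses at once. Packing tests into different moduli and enumerating the acceptable outputs are ideas from the reductions of Chen [4] and Williams [20] for geometric problems.

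Section 2 collects the tools. Section 3 treats matrices with many zero diagonal entries, and Section 4 completes the proof of Theorem 1. Sections 5 and 6 prove Theorems 2 and 3, respectively.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $\bar T=[n]\setminus T$. The submatrix of $M$ with rows $X$ and columns $Y$ is $M_{XY}$. The letter $w$ always stands for $Mz+q$, so we may call $z$ a solution. Let

$$N(i)=\{j\ne i\mid M_{ji}\neq0\}$$

be the set of other rows in which $z_i$ occurs.

### 2.1 Tight sets

To *test* a set $T\subseteq[n]$ is to solve the linear system $w,z\ge0$, $w_T=0$, $z_{\bar T}=0$. We also use the polyhedron

$$F(T)=\{z\ge0\mid w_T=0,\ z_{\bar T}=0\}.$$

For a solvable instance, fix a set $T^*$ that is inclusionwise maximal among the *tight sets* $\{j\mid w_j=0\}$ of solutions. An instance is *$d$-degenerate* if some solution has $w_i=z_i=0$ for at least $d$ indices.

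**Lemma 1.** *(a) In $2^{n-d+o(n)}$ time one can list sets such that testing them solves every $d$-degenerate instance of order $n$.*

*(b) Every point of $F(T^*)$ is a solution.*

*(c) Suppose that the instance is solvable and not $d$-degenerate. Let $z$ be a vertex of $F(T^*)$, and let $Z=\{i\in T^*\mid z_i=0\}$. Then $|Z|<d$, and $M_{T^*,T^*\setminus Z}$ has full column rank. In particular, $M_{T^*T^*}$ has nullity less than $d$.*

*Proof.* (a) Naor, Schulman and Srinivasan [15] construct, in $2^tt^{\mathrm O(\log t)}n^{\mathrm O(1)}$ time, a family of subsets of $[n]$ that has all $2^t$ possible intersections with every $t$-element set. Take $t=n-d$. If a solution has $w_i=z_i=0$ on $d$ indices, some member of the family agrees with its support on the other indices. Testing this member succeeds.

(b) Let $z^0$ be a solution with tight set $T^*$, so that $z^0\in F(T^*)$. Suppose that $z\in F(T^*)$ violates $w\ge0$. Move from $z^0$ toward $z$ until some $w_j$ with $j\notin T^*$ first vanishes. The point reached is a solution with a larger tight set, a contradiction.

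(c) Part (b) gives $|Z|<d$. At a vertex of a polyhedron in standard form, the columns indexed by the support are linearly independent. □

### 2.2 Families of local events

All probabilities involving $T$ refer to a uniformly random subset of $[n]$. An *$(s,K)$-family* consists of at most $n$ events with the following properties. Each event is determined by the intersection of $T$ with a set of at most $s$ indices, called its *scope*. Each index lies in at most $K$ scopes. We write $f(T)$ for the number of events that occur, and $\lambda=\mathbb E f(T)$.

Part (a) below is a tail bound of the kind studied in [8].

**Lemma 2.** *Consider an $(s,K)$-family, where $s,K\geq1$ are fixed.*

*(a) For $0<\eta<1$, we have $\Pr[f(T)\le\eta^2\lambda]\le\exp(-(1-2\eta)\lambda/K)$.*

*(b) For any $\theta$, the sets $T$ with $f(T)<\theta$ can be listed in $\mathrm O^*(2^{n-n/(sK)}+2^n\Pr[f(T)<\theta])$ time.*

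*Proof.* (a) Finner's inequality [7] states that $\mathbb E\prod_i g_i\le\prod_i(\mathbb E g_i^K)^{1/K}$ for nonnegative functions of independent variables, if each variable occurs in at most $K$ functions. Let $g_i$ be $\eta^{1/K}$ when the $i$th event occurs, and 1 otherwise. We obtain $\mathbb E\,\eta^{f(T)/K}\le\exp(-(1-\eta)\lambda/K)$. Now apply Markov's inequality and $\eta\ln(1/\eta)\le1$.

(b) Greedily choose a set $Y$ of at least $n/(sK)$ indices, no two of which share a scope. Enumerate $T\setminus Y$. For each choice, $f$ is an affine function of the incidence vector of $T\cap Y$. We can therefore minimize $f$ over the completions of any partial choice on $Y$, and backtracking takes polynomial time per output. □

We need a second bound for weakly correlated events. Write $i\sim j$ if $i\ne j$ and the events $E_i,E_j$ have intersecting scopes. Let

$$\Delta=\sum_{\{i,j\}:\,i\sim j}\Pr[E_i\cap E_j],\qquad \rho=\max_i\sum_{j\sim i}\Pr[E_j].$$

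The following is a special case of Janson's lower-tail version of Suen's inequality.

**Theorem 4** ([13])**.**
$$\Pr[f(T)\le\lambda/2]\le\exp\left(-\min\left\{\frac{\lambda^2}{32\Delta+8\lambda},\ \frac{\lambda}{12\rho}\right\}\right).$$

## 3 Matrices with many zero diagonal entries

In this section and the next, fix $\eta\in(0,1/10]$. We assume that $k$ is sufficiently large in terms of $\eta$, and that $n$ is sufficiently large in terms of $k$. Put

$$\mu=2^{1-k}n,\qquad \sigma=\mu/k,\qquad d=\lceil2\sigma\rceil .$$

Then $d\le3\sigma$, and both $2^{n-d+o(n)}$ and $2^{n-n/(4k^2)}$ are at most $2^ne^{-\sigma}$.

Give index $i$ the weight $\omega_i=2^{-|N(i)|}$, and let $\omega(V)=\sum_{i\in V}\omega_i$. Define

$$\begin{aligned}
V_0&=\{i\mid |N(i)|<k/2\},\\
V_1&=\{i\mid k/2\le|N(i)|\le k+1,\ M_{ii}\ne0\},\\
V_2&=\{i\mid k/2\le|N(i)|\le k+1,\ M_{ii}=0\}.
\end{aligned}$$

If $V_2$ has substantial weight, then few sets satisfy the nullity bound of Lemma 1(c).

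**Lemma 3.** *If $\omega(V_2)\ge\eta\mu$, then in $\mathrm O^*(2^ne^{-\sigma})$ time one can produce a list containing every $T$ for which $M_{TT}$ has nullity less than $d$.*

*Proof.* By Lemma 2(b), it suffices to find a $(2k,2k)$-family such that the nullity of $M_{TT}$ is always at least $f(T)$, and $\Pr[f(T)<d]\le e^{-\sigma}$.

Let $t=\frac12\log_2k$. Call distinct $i,j\in V_2$ *twins* if $|N(i)\triangle N(j)|\le t$, $i\notin N(j)$ and $j\notin N(i)$. Choose a maximal collection of disjoint pairs of twins. Let $V'$ be the set of unpaired indices of $V_2$.

*Case 1: $\omega(V_2\setminus V')\ge\eta\mu/2$.* For a chosen pair $\{i,j\}$, put $A=N(i)\cup N(j)$, and take the event that $i,j\in T$ and $|A\cap T|=1$. When it occurs, columns $i$ and $j$ of $M_{TT}$ vanish outside one common row, so they are linearly dependent. The pairs are disjoint, and hence the nullity is at least $f(T)$.

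We have $|A|\ge k/2$ and $2^{-|A|}\ge2^{-t}\max(\omega_i,\omega_j)$. The event therefore has probability

$$|A|\,2^{-|A|-2}\ge\sqrt k\,(\omega_i+\omega_j)/16 .$$

These events form a $(2k,k+1)$-family with $\lambda\ge\eta k^{3/2}\sigma/32$. For large $k$, we have $\eta^2\lambda\ge d$, and Lemma 2(a) gives the required bound.

*Case 2: $\omega(V')\ge\eta\mu/2$.* For $i\in V'$, let $E_i$ be the event that $i\in T$ and $N(i)\cap T=\emptyset$. It makes column $i$ of $M_{TT}$ zero. These events form a $(k+2,k+1)$-family with

$$\lambda=\omega(V')/2\ge\eta k\sigma/4,\qquad \rho\le(k+2)^22^{-k/2}\le1 .$$

To bound $\Delta$, let $i\sim j$. If $i\in N(j)$ or $j\in N(i)$, the two events are disjoint. Otherwise $s_{ij}=|N(i)\cap N(j)|$ is positive. Moreover, $x=|N(i)\triangle N(j)|$ exceeds $t$, because $i$ and $j$ are not twins. Since $k/2\le s_{ij}+x\le s_{ij}(1+x)$, we have

$$\Pr[E_i\cap E_j]=\tfrac14\sqrt{\omega_i\omega_j}\;2^{-x/2}\le\frac{\xi}{4k}\,s_{ij}(\omega_i+\omega_j),\qquad\text{where }\ \xi=\sup_{y>t}(1+y)2^{-y/2}.$$

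Row sparsity gives $\sum_{j\ne i}|N(i)\cap N(j)|\le k(k+1)$ for each $i\in V'$. Hence $\Delta\le\xi k\lambda$. By Theorem 4 and $d\le\lambda/2$,

$$\Pr[f(T)<d]\le\exp\left(-\frac{\lambda}{32\xi k+12}\right).$$

As $\xi\to0$ for $k\to\infty$, this is at most $e^{-\sigma}$ for large $k$. □

## 4 Algorithm for $k$-LCP

### 4.1 Candidates for postponement

We first select a thin set of variables that may be postponed. Let $K=\lceil\sqrt k\rceil$.

**Lemma 4.** *If $\omega(V_2)<\eta\mu$, then in $\mathrm O^*(2^{n/2})$ time one can find $C\subseteq[n]$ and sets $R_i\supseteq N(i)$ $(i\in C)$ such that*

1. *$|R_i|\le k+1$ and $|R_i\setminus C|\ge k/4$ for all $i\in C$,*
2. *each index lies in at most $K$ of the sets $R_i$, and*
3. *$\sum_{i\in C}2^{-|R_i|}\ge(1-5\eta)K\sigma$.*

*Proof.* We begin by finding a set $V$ and sets $R_i\supseteq N(i)$ $(i\in V)$ with three properties: $k/2\le|R_i|\le k+1$, each index lies in at most $k+1$ of the sets, and $\sum_{i\in V}2^{-|R_i|}\ge(1-3\eta)\mu$.

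Suppose that $|V_0|\ge n/k^2$. Take $V\subseteq V_0$ of size $\lceil n/k^2\rceil$, and assign to its elements pairwise disjoint subsets of $[n]$ of size $\lceil k/2\rceil$. Enlarge $N(i)$ to a set $R_i$ of size exactly $\lceil k/2\rceil$, using elements of the subset assigned to $i$. The sum is at least $2^{-\lceil k/2\rceil}n/k^2\ge\mu$.

Suppose instead that $|V_0|<n/k^2$. Let $m_i$ be the number of nonzero entries in column $i$. The numbers $1+(k-m_i)\ln2$ sum to at least $n$, and each is at most $2^{k-m_i}$. They are at most $k$ on $V_0$, and negative outside $V_0\cup V_1\cup V_2$. Therefore

$$\omega(V_1)+2\omega(V_2)=2^{1-k}\sum_{i\in V_1\cup V_2}2^{k-m_i}\ge(1-1/k)\mu .$$

Thus $V=V_1$ and $R_i=N(i)$ have the three properties.

Now put each element of $V$ into a set $C_0$ independently with probability $(1-\eta)K/(k+1)$. Let $C$ consist of those $i\in C_0$ for which $|R_i\cap C_0|\le K$ and every $j\in R_i$ lies in at most $K$ sets $R_{i'}$ with $i'\in C_0$. Conditions 1 and 2 hold, since $K\le k/4$.

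Given $i\in C_0$, membership in $C$ depends on at most $k+2$ counts. Each is dominated by one plus a binomial variable of mean $(1-\eta)K$. By the Chernoff bound, $i$ is discarded with probability at most $(k+2)e^{-\eta^2K/2}\le\eta/2$. The sum in condition 3 thus has expectation at least

$$(1-\eta/2)(1-\eta)(1-3\eta)\frac{K\mu}{k+1}\ge(1-5\eta)K\sigma .$$

So a suitable $C$ exists. Conditions 1 and 2 imply $|C|\le4Kn/k$, and for large $k$ we can search all sets of at most this size within the stated time. □

Let $U(T)=\{i\in C\mid R_i\cap T=\emptyset\}$ and $\theta=\eta^2Kd/6$. Note that $4d\le\theta\le\eta^2(1-5\eta)K\sigma$. Lemmas 2(a) and 4 give

$$\Pr[\,|U(T)|<\theta\,]\le e^{-(1-7\eta)\sigma}. \tag{2}$$

### 4.2 Hidden sets

Call $Z\subseteq C$ *hidden* for $T$ if $R_i\cap T\subseteq Z$ for all $i\in Z$. No row in $T\setminus Z$ then contains a variable indexed by $Z$. Every subset of $U(T)$ is hidden.

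We explore $T$ by membership queries. First query all indices outside $C$, and then apply the following rule as long as possible.

> **Rule.** If $R_i$ contains an index already found to be in $T$ for some unqueried $i$, query the smallest such $i$.

When the rule stops, the unqueried set $W$ is hidden. Also, the rule never makes the first query into a hidden set. Hence $W\supseteq U(T)$.

This process is a decision tree. Its *leaves* are pairs $(X,W)$, where $X=T\setminus W$. Exactly $2^{|W|}$ sets reach the leaf $(X,W)$, so

$$\sum_{(X,W)}2^{|W|}=2^n. \tag{3}$$

Define a graph on $C$ by joining distinct $i,i'$ when $R_i\cup\{i\}$ meets $R_{i'}\cup\{i'\}$. Its degrees are at most $(k+2)(K+1)\le k^2$. The *components* of $W$ are those of the subgraph induced by $W$. A leaf is *good* if each component has at most $d$ vertices, and every union of at most $2d$ components has at most $32Kd$ vertices. Otherwise it is *bad*. The next proof counts connected sets, in the spirit of Beck [1].

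**Lemma 5.** *At most $(n+1)2^{n-d}$ sets $T$ reach bad leaves.*

*Proof.* Fix $Z\subseteq C$ of size $s$. If $Z\subseteq W$, then $T$ avoids $\bigcup_{i\in Z}R_i\setminus C$. By Lemma 4, this has probability at most $2^{-sk/(4K)}$.

A connected set of size $s$ is traced by a walk of length $2s-2$ from any of its vertices. So at most $k^{4s}$ such sets contain a given vertex. The probability that $W$ contains a connected set of size $d$ is therefore at most $nk^{4d}2^{-dk/(4K)}\le n2^{-d}$.

If the second condition fails, then $W$ contains a set of size $s=32Kd$ that is a disjoint union of at most $2d$ connected sets. Their roots can be chosen in at most $(en/(2d))^{2d}\le2^{3kd}$ ways, and their sizes in at most $2^s$ ways. For large $k$, the probability is at most

$$2^{3kd}(2k^4)^s2^{-sk/(4K)}\le2^{3kd-sk/(8K)}=2^{-kd}.$$

Adding the two bounds proves the lemma. □

**Lemma 6.** *Given a good leaf $(X,W)$ and a vector $y$, one can find a solution with $z_{\bar W}=y_{\bar W}$, if there is one, in $\mathrm O^*(2^d)$ time.*

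*Proof.* The conditions $w_j,z_j\ge0$ and $w_jz_j=0$ involve an unknown $z_i$ only if $j\in R_i\cup\{i\}$. For a given $j$, all such $i\in W$ lie in one component. The problem thus splits over the components. For $j\notin W$ the conditions are linear, since $z_j$ is known. Hence each component requires at most $2^d$ linear systems. □

### 4.3 Recovering the other variables

It remains to compute $z_{\bar W}$. If $M_{XX}$ is singular, the equations $w_X=0$ do not determine it. We repair this with further queries.

For $J\subseteq W$, to *resume from $J$* is to query all of $J$ and then apply the rule again as long as possible. Let $W_J\subseteq W\setminus J$ be the set that is still unqueried. It is hidden, and it contains every hidden subset of $W\setminus J$. Put $\beta=\eta^2/400$.

**Lemma 7.** *Suppose that $T$ reaches a good leaf $(X,W)$ and $|U(T)|\ge\theta$. Then $|W_J|\ge\beta|W|$ for every $J\subseteq W$ with $|J|\le2d$.*

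*Proof.* Since $U(T)\setminus J$ is hidden, we have $|W_J|\ge\theta-2d\ge\eta^2Kd/12$. Every component of $W$ is also hidden, so the components that avoid $J$ lie in $W_J$. Consequently,

$$|W|\le|W_J|+32Kd\le(1+384/\eta^2)|W_J|\le |W_J|/\beta. \qquad\square$$

At a leaf $(X,W)$, we compare vectors lexicographically, placing the coordinates outside $W$ first. A nonempty polyhedron in the nonnegative orthant has a lexicographically smallest point. This point is a vertex and can be found in polynomial time.

**Lemma 8.** *Suppose that the instance is solvable and not $d$-degenerate, and let $T=T^*$ reach the leaf $(X,W)$. Then there is $J\subseteq W$ with $|J|\le2d$ such that $F(T\setminus W_J)$ is nonempty and its lexicographically smallest point agrees with a solution outside $W$.*

*Proof.* Let $z^*$ be the lexicographically smallest point of $F(T)$. By Lemma 1, it is a solution with fewer than $d$ zeros in $T$, and $M_{TT}$ has nullity less than $d$.

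Consider the digraph on $T$ with an arc $j\to i$ whenever $M_{ji}\ne0$. Call a strong component *singular* if its principal submatrix is singular. Let $Z_1,\dots,Z_t$ be the singular components that are not reachable from another singular component. Let $A$ be the set of vertices reachable from $Z_1\cup\dots\cup Z_t$. Then $A$ contains all singular components.

We claim that $t<d$. No arc enters $Z_a$ from $A\setminus Z_a$. Indeed, its tail would be reachable from some $Z_b$. For $b\ne a$ this contradicts the choice of $Z_a$, and for $b=a$ it puts the tail in $Z_a$. Hence a null vector of $M_{Z_aZ_a}$, padded with zeros, is a null vector of $M_{AA}$. So $M_{AA}$ has nullity at least $t$. Since no arc leaves $A$, every left null vector of $M_{AA}$ extends by zeros to one of $M_{TT}$. This proves the claim.

Let $J_0$ consist of one index from each $Z_a$ together with the zeros of $z^*$ in $T$. Put

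$$J=J_0\cap W,\qquad X'=T\setminus W_J,\qquad Y=T\cap W_J.$$

Since $W_J$ is hidden, $M_{X'Y}=0$. Thus no arc leaves $X'$, and $X'\supseteq J_0$ implies $X'\supseteq A$. It follows that $Y$ is a union of nonsingular strong components, so $M_{YY}$ is nonsingular. Moreover, $z^*_Y>0$.

Replacing $z^*_Y$ by zero gives a point of $F(X')$. Let $y$ be the lexicographically smallest point of $F(X')$. As $Y\subseteq W$, we have $y_{\bar W}\le_{\rm lex}z^*_{\bar W}$.

Conversely, since $M_{YY}$ is nonsingular, we can change $y$ on $Y$ to obtain a vector $\hat y$ satisfying $w_Y=0$. The equations $w_{X'}=0$ are preserved. Only coordinates of $\hat y$ in $Y$ can be negative, and $z^*$ is positive there. Hence $z^*+\varepsilon(\hat y-z^*)\in F(T)$ for small $\varepsilon>0$. This gives $\hat y\ge_{\rm lex}z^*$, and so $y_{\bar W}\ge_{\rm lex}z^*_{\bar W}$. Therefore $y_{\bar W}=z^*_{\bar W}$. □

### 4.4 The algorithm

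The following algorithm stops as soon as it finds a solution.

**Algorithm 1**

**Step 1.** Test the sets of Lemma 1(a).

**Step 2.** If $\omega(V_2)\ge\eta\mu$, test the sets of Lemma 3 and go to Step 5.

**Step 3.** Find $C$ and the sets $R_i$ by Lemma 4. Test all $T$ with $|U(T)|<\theta$.

**Step 4.** Process each leaf $(X,W)$ with $|W|\ge\theta$ as follows.

- If it is bad, test $X\cup Z$ for every $Z\subseteq W$.
- If it is good, consider every $J\subseteq W$ with $|J|\le2d$. Resume from $J$ with all possible answers, abandoning a branch when fewer than $\beta|W|$ indices remain unqueried. At the end of each surviving branch, let $X'$ be the set of all indices found to be in $T$. If $F(X')\ne\emptyset$, apply Lemma 6 to $(X,W)$ and the lexicographically smallest point of $F(X')$.

**Step 5.** Report that there is no solution.

**Theorem 5.** *For fixed $\eta\in(0,1/10]$ and every sufficiently large fixed $k$, Algorithm 1 solves $k$-LCP in $\mathrm O^*(2^ne^{-(1-7\eta)\sigma})$ time.*

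*Proof.* Every returned vector is a solution. Conversely, suppose that the instance is solvable and Step 1 fails. Then the instance is not $d$-degenerate. If Step 2 applies, it tests $T^*$ by Lemma 1(c). Otherwise $T^*$ is tested in Step 3 or Step 4, unless $|U(T^*)|\ge\theta$ and its leaf is good. In that last case, Lemmas 7 and 8 provide a surviving branch on which Lemma 6 succeeds.

Steps 1–3 meet the time bound by Lemmas 1–4 and (2). The leaves in Step 4 have depth at most $n-\theta$, so they can be listed in $\mathrm O^*(2^{n-d})$ time. By Lemma 5, the bad leaves cost $\mathrm O^*(2^{n-d})$ in total. Up to a polynomial factor, a good leaf costs

$$2^{(1-\beta)|W|}\cdot2^d\sum_{j\le2d}\binom{|W|}{j}.$$

Here $d/|W|\le6/(\eta^2K)$ tends to zero as $k\to\infty$, while $\beta$ depends only on $\eta$. For large $k$, the cost is therefore at most $2^{(1-\beta/2)|W|}\le2^{|W|-d}$. By (3), the good leaves also cost $\mathrm O^*(2^{n-d})$ in total. □

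The base in Theorem 5 is $2\exp(-(1-7\eta)2^{1-k}/k)$. Letting $\eta$ tend to zero slowly with $k$ gives Theorem 1 for large $k$. The remaining values are covered because $k$-LCP is a special case of $(k+1)$-LCP.

## 5 Lower bound for $k$-LCP

The parameters of Sections 3 and 4 are no longer in use. Fix $k\ge3$, put $r=k-1$, and let $\mathcal D$ be the family of the $2^r-1$ nonempty subsets of $[r]$. We encode a variable with domain $\mathcal D$ by the support of $r$ variables of an LCP.

**Theorem 6.** *Fix $\kappa$. Let $\psi$ be a system of constraints on $\nu$ variables with domain $\mathcal D$. Suppose that each constraint involves between 1 and $\kappa$ variables, and that each variable occurs in $\mathrm O(\log\nu)$ constraints. In $2^{\operatorname{polylog}\nu}$ time, one can construct a list of LCP instances such that $\psi$ is satisfiable if and only if one of them is solvable. Each instance has order $r\nu+o(\nu)$, integer data with $\operatorname{polylog}\nu$ bits per entry, and at most $k$ nonzero entries in each row and column.*

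The proof occupies Sections 5.1–5.3.

### 5.1 Constraints as sums of products

**Lemma 9.** *Let $E$ be a nonempty finite set and $e\ge|E|$ an integer. The functions $S\mapsto|A\cap S|^e$, for $\emptyset\ne A\subseteq E$, span all rational-valued functions on the nonempty subsets of $E$.*

*Proof.* For nonempty $B\subseteq E$, the sum $\sum_{A\subseteq B}(-1)^{|B\setminus A|}|A\cap S|^e$ counts the maps $[e]\to S$ with image $B$. It is therefore a positive constant times the indicator of $B\subseteq S$. These indicators form a basis, since their matrix is triangular when the sets are ordered by size. □

Choose $b$ with $\nu/\log^2\nu\le2^b<2\nu/\log^2\nu$. Partition the variables of $\psi$ into $2^b$ nonempty ordered *chains*, each of length at most $\ell=\lceil\log^2\nu\rceil$. Put $h=r\cdot\kappa!$.

For constraint $j$, let $I_j$ be its set of variables, let $\Gamma_j$ be the set of chains that meet $I_j$, and let $e_j=h/|\Gamma_j|$. This is an integer with $e_j\ge r$. Write an assignment as $S=(S_t)\in\mathcal D^\nu$. Taking products in Lemma 9 and clearing denominators, we find integers $\alpha_{j,A}$ such that

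$$\sum_{A\in\mathcal D^{I_j}}\alpha_{j,A}\prod_{t\in I_j}|A_t\cap S_t|^{e_j} \tag{4}$$

is zero if $S$ satisfies constraint $j$, and positive otherwise. Only finitely many relations and exponents are possible, so these integers are bounded by a constant.

Call $\tau=(j,A)$ a *term*. Extend $A$ by $A_t=[r]$ for $t\notin I_j$, and define

$$f_\tau(S)=\alpha_\tau\prod_{c\in\Gamma_j}\ \prod_{t\in c}|A_t\cap S_t|^{e_j}.$$

For fixed $j$, the sum of these terms is (4) multiplied by powers of the positive numbers $|S_t|$. Hence

$$S\text{ satisfies }\psi\iff\sum_\tau f_\tau(S)=0. \tag{5}$$

We also have $\sum_\tau|f_\tau(S)|\le B_0$, where $B_0=1+r^{h\ell}\sum_\tau|\alpha_\tau|$.

### 5.2 Evaluating all terms by one network

Each term shares a chain with $\mathrm O(\ell\log\nu)$ other terms. Color the terms greedily with $\chi=\mathrm O(\log^3\nu)$ colors, so that terms of one color use disjoint sets of chains. For $\gamma\in[\chi]$, let

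$$p_\gamma=1+2\gamma\,\chi!\,B_0 .$$

These numbers are pairwise coprime. Indeed, a prime dividing two of them divides their difference, hence divides $2\chi!B_0$, which is impossible. Put $P=\prod_\gamma p_\gamma$.

For each color $\gamma$, choose a permutation of the chains that has $\Gamma_j$ as a cycle for every term $(j,A)$ of color $\gamma$. Let $\Pi_\gamma$ be its permutation matrix.

We use the Beneš network [2] in the following form. There are $L=2b-1$ fixed perfect matchings on $2^b$ points such that every permutation is a product of $L$ permutations, the $s$th of which exchanges some pairs of the $s$th matching. The factors can be computed in polynomial time. Write $\Pi_\gamma=\Pi_{\gamma,L}\cdots\Pi_{\gamma,1}$ in this way.

By the Chinese remainder theorem, we can choose the following data so that the congruences hold for all $\gamma$ simultaneously.

- Matrices $Q_s\equiv\Pi_{\gamma,s}\pmod{p_\gamma}$. Their entries lie in $[P]$ on the diagonal and at the pairs of the $s$th matching, and are zero elsewhere.
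- Integers $u_{t,i}\in[P]$ for each variable $t$ and each $i\in[r]$. If a term $(j,A)$ of color $\gamma$ uses the chain of $t$, then $u_{t,i}$ is congruent modulo $p_\gamma$ to 1 for $i\in A_t$, and to 0 for $i\notin A_t$.
- Integers $g_c\in[P]$ for each chain $c$. Modulo $p_\gamma$, we have $g_c\equiv\alpha_\tau$ if $c$ is the first chain of a term $\tau$ of color $\gamma$, and $g_c\equiv0$ otherwise.

Let $Q=Q_L\cdots Q_1$. For $S\in\mathcal D^\nu$, let $X(S)$ be the diagonal matrix with the positive integer entries

$$X_c(S)=\prod_{t\in c}\ \sum_{i\in S_t}u_{t,i},$$

and put $G_s(S)=g^\top(QX(S))^s\mathbf 1$, where $\mathbf 1$ is the all-one vector.

Let $(j,A)$ have color $\gamma$, and let $c\in\Gamma_j$. Modulo $p_\gamma$, we have $Q\equiv\Pi_\gamma$ and $X_c(S)\equiv\prod_{t\in c}|A_t\cap S_t|$. In $h$ steps, the permutation goes around $\Gamma_j$ exactly $e_j$ times. So coordinate $c$ of $(\Pi_\gamma X(S))^h\mathbf 1$ equals $\prod_{c'\in\Gamma_j}X_{c'}(S)^{e_j}$. It follows that

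$$G_h(S)\equiv\sum_{\tau\text{ of color }\gamma}f_\tau(S)\pmod{p_\gamma}. \tag{6}$$

Since $p_\gamma>2B_0$, the right side is exactly the residue of $G_h(S)$ of least absolute value.

We cannot afford $h$ copies of the chains, so we obtain $G_h(S)$ by feedback. Let

$$\Lambda=\max\{2^bP,\ (2P)^L(rP)^\ell\},\qquad B=4\Lambda^{h+2}.$$

Both $\|g\|_1$ and the row sums of $QX(S)$ are at most $\Lambda$. Thus $0\le G_s(S)\le\Lambda^{s+1}$, and the system

$$x=\mathbf 1+B^{-1}QX(S)\,x \tag{7}$$

has the unique solution $x(S)=\sum_{s\ge0}B^{-s}(QX(S))^s\mathbf 1\ge\mathbf 1$. Put $H(S)=\sum_{s=0}^hG_s(S)B^{h-s}$. Then

$$0\le B^hg^\top x(S)-H(S)\le\sum_{s>h}\Lambda^{s+1}B^{h-s}\le\frac13 . \tag{8}$$

Moreover, $0\le H(S)<B^{h+1}$, and the last digit of $H(S)$ in base $B$ is $G_h(S)$.

Call an integer $H\in[0,B^{h+1})$ *accepting* if the residues of least absolute value of its last digit, taken modulo $p_1,\dots,p_\chi$, sum to zero. By (5) and (6),

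$$S\text{ satisfies }\psi\iff H(S)\text{ is accepting}. \tag{9}$$

The number $B^{h+1}$ has $\operatorname{polylog}\nu$ bits. We can therefore list the accepting integers in $2^{\operatorname{polylog}\nu}$ time.

### 5.3 Construction of the instances

We use three kinds of rows. Below, $v$ is the variable complementary to the row. In the first two kinds, $\varphi$ is an affine function of other variables, with nonnegative coefficients and a nonnegative constant term.

- An *equation* has the row $av-\varphi$, with $a>0$. The conditions in (1) for this row amount to $av=\varphi$.
- A *choice* has the row $\varphi-v$. The conditions amount to $v\in\{0,\varphi\}$.
- An *inequality* has any affine function as its row, and $v$ occurs in no row. Taking $v=0$, the conditions say only that the function is nonnegative.

For each accepting $H$, build an instance from the following rows. Chains are numbered $c=1,\dots,2^b$.

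1. The equations $Bx_c=B+y^{(L)}_c$ and $x'_c=x_c$.
2. For the first variable $t$ of chain $c$ and each $i\in[r]$, the choice $z_{t,i}\in\{0,\ u_{t,i}x'_c\}$.
3. For each later variable $t$, with predecessor $t^-$, and each $i\in[r]$, the choice $z_{t,i}\in\{0,\ u_{t,i}\sum_{i'}z_{t^-,i'}\}$.
4. For the last variable $t$ of chain $c$, the equations $y_c=\sum_iz_{t,i}$ and $y^{(0)}_c=y_c$, and the inequality $y_c\ge1$.
5. The equations $y^{(s)}=Q_sy^{(s-1)}$ for $s\in[L]$.
6. The equations $v_c=v_{c-1}+g_cx_c$, where $v_0=0$, and the two inequalities $2H\le2B^hv_{2^b}\le2H+1$.

Every row and every column has at most $\max(3,r+1)=k$ nonzero entries. The order is $r\nu+\mathrm O(b2^b)=r\nu+\mathrm O(\nu/\log\nu)$, and all entries have $\operatorname{polylog}\nu$ bits.

Suppose that the instance for $H$ has a solution, and let $S_t=\{i\mid z_{t,i}>0\}$. An empty $S_t$ would force $y_c=0$ for its chain, so $S\in\mathcal D^\nu$. Items 2–4 give $y=X(S)x$. Items 1 and 5 then give (7), and hence $x=x(S)$. By item 6 and (8), both $H$ and $H(S)$ equal $\lfloor B^hg^\top x\rfloor$. Thus $S$ satisfies $\psi$ by (9).

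Conversely, let $S$ satisfy $\psi$, so that $H=H(S)$ is accepting. Set $x=x(S)$, take the nonzero option for $z_{t,i}$ exactly when $i\in S_t$, and compute the other variables from their equations. Item 1 holds by (7). The inequalities hold by $X(S)x(S)\ge\mathbf 1$ and (8). This proves Theorem 6. □

### 5.4 Proof of Theorem 2

Suppose that the instances in Theorem 2 can be decided in $\mathrm O^*(c^n)$ time, where $1<c^r<|\mathcal D|$. Choose positive integers $a,a'$ with $c^{ra'}<2^a\le|\mathcal D|^{a'}$, and define $\varepsilon>0$ by $c^{ra'/a}=2^{1-2\varepsilon}$.

Take a CNF formula with $m$ variables and any fixed clause width. In $\mathrm O^*(2^{\varepsilon m})$ time, the sparsification lemma [12] writes it as a disjunction of at most $2^{\varepsilon m}$ formulas on the same variables, each with $\mathrm O(m)$ clauses of no larger width. In each formula, branch on the $\mathrm O(m/\log m)$ variables that occur more than $\log m$ times. Discard branches containing an empty clause.

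Next, as in [14], split the Boolean variables into groups of size $a$, and represent each group through a fixed surjection $\mathcal D^{a'}\to\{0,1\}^a$. This gives a system as in Theorem 6 with $\nu=a'\lceil m/a\rceil$. The number of resulting LCP instances and their unary lengths are $2^{o(m)}$. The total running time is

$$2^{\varepsilon m+o(m)}\,c^{r\nu}=2^{(1-\varepsilon+o(1))m}.$$

Since $\varepsilon$ does not depend on the clause width, this contradicts SETH. □

## 6 Extension to average sparsity

We now prove Theorem 3. For part (a), we use the following result of Impagliazzo, Lovett, Paturi and Schneider [10]. For every $c$ there is $\varepsilon'>0$ such that a system of at most $cu$ linear inequalities in $u$ variables with values in $\{0,1\}$ can be solved in $\mathrm O^*(2^{(1-\varepsilon')u})$ time.

*Proof of Theorem 3(a).* The *degree* of index $i$ is the number of nonzero entries in row $i$ plus the number in column $i$. The degrees sum to at most $6n$. Put

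$$a=\lceil72/\delta\rceil,\qquad \lambda_0=2^{-a-1}\delta n/12 .$$

Choose a constant integer $D\ge a$ with $6n/D\le\lambda_0/200$. Call indices of degree above $D$ *hubs*. There are at most $\lambda_0/200$ of them.

Suppose that a non-hub $i$ has $M_{ii}\ne0$, and that $M_{ji}\ne0$ and $M_{ij'}\ne0$ for some hubs $j,j'$. It accounts for three entries, and different non-hubs account for different entries. So there are at most $(1-\delta/3)n$ such indices. At most $\delta n/12$ indices have degree above $a$. Hence at least $\delta n/12$ indices of degree at most $a$ share one of the following types:

1. $M_{ii}=0$;
2. $M_{ii}\ne0$, and $R_i:=N(i)$ contains no hub;
3. $M_{ii}\ne0$, and $R_i:=\{j\ne i\mid M_{ij}\ne0\}$ contains no hub.

Let $d=\lceil\varepsilon n\rceil$, where the constant $\varepsilon>0$ is chosen last and is sufficiently small. By Lemma 1(a), it suffices to find a solution of a solvable instance that is not $d$-degenerate. Fix a vertex of $F(T^*)$, and let $Z$ be as in Lemma 1(c).

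*Type 1.* For each such $i$, take the event that $i\in T$ and $N(i)\cap T$ consists of hubs. These events form an $(a+1,D+1)$-family with $\lambda\ge\lambda_0$. When the event for $i$ occurs, column $i$ of $M_{TT}$ vanishes outside the hub rows. The nullity bound therefore gives

$$f(T^*)<d+\lambda_0/200\le\lambda/100 .$$

By Lemma 2 with $\eta=1/10$, we can list and test all sets with $f(T)<\lambda/100$ in $\mathrm O^*(2^{n-\Omega(n)})$ time.

*Types 2 and 3.* Greedily choose a set $C$ of $\Omega(n)$ indices of the given type such that the sets $R_i\cup\{i\}$ are pairwise disjoint. The set $U(T)=\{i\in C\mid R_i\cap T=\emptyset\}$ depends only on $T\setminus C$. By Lemma 2, there is $\beta>0$, independent of $\varepsilon$, such that all $T$ with $|U(T)|<2\beta n$ can be tested in $\mathrm O^*(2^{n-\Omega(n)})$ time.

We may thus assume that $U=U(T^*)\setminus Z$ has at least $\beta n$ elements. Enumerate $Z$ and $T^*\setminus C$, which determine $U$, and then enumerate the rest of $X=T^*\setminus U$. For each fixed $Z$, the numbers $2^{|U|}$ sum to at most $2^n$ over these guesses.

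The matrix $M_{UU}$ is diagonal and nonsingular. We have $M_{XU}=0$ for type 2 and $M_{UX}=0$ for type 3. In both cases, a null vector of $M_{X,X\setminus Z}$ extends to one of $M_{T^*,T^*\setminus Z}$. Thus $M_{X,X\setminus Z}$ has full column rank for the correct guess, and we discard guesses for which it does not. We set $z_i=0$ outside $(X\setminus Z)\cup U$.

For type 2, the equations $w_X=0$ now determine $z_{\bar U}$. The conditions of (1) for each index involve at most one of the remaining unknowns, so we finish in polynomial time.

For type 3, we have $w_i=M_{ii}z_i+q_i$ for $i\in U$. Complementarity on $U$ says that $z_i=-b_iq_i/M_{ii}$ for some $b\in\{0,1\}^U$. A left inverse of $M_{X,X\setminus Z}$ expresses $z_{X\setminus Z}$ as an affine function of $b$. The conditions $w,z\ge0$ and $w_X=0$ become at most $3n\le(3/\beta)|U|$ linear inequalities in $b$, and we apply [10].

In either case, a guess costs $\mathrm O^*(2^{(1-\varepsilon')|U|})$, with $\varepsilon'>0$ independent of $\varepsilon$. The total is $\mathrm O^*\big(2^{n-\varepsilon'\beta n}\sum_{j<d}\binom nj\big)$, whose base is below 2 for small $\varepsilon$. □

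*Proof of Theorem 3(b).* Sparsify and branch as in Section 5.4, but keep the $\nu=m$ Boolean variables. Let $\kappa$ be the clause width. Partition the variables into chains as before, and add a dummy element $o_c$ to each chain $c$. An assignment defines the set $S_c$ consisting of $o_c$ and the true variables of $c$.

Put $h=(\kappa+1)!$ and $e_j=h/|\Gamma_j|\ge\kappa+1$. For clause $j$ and $c\in\Gamma_j$, apply Lemma 9 to $E_c=(I_j\cap c)\cup\{o_c\}$, which always meets $S_c$. This writes a positive multiple of the indicator that clause $j$ is violated as a sum of terms

$$f_\tau(S)=\alpha_\tau\prod_{c\in\Gamma_j}|A_c\cap S_c|^{e_j},\qquad A_c\subseteq E_c,$$

with bounded integer coefficients. Thus (5) holds, and we may take $B_0=1+(\kappa+1)^h\sum_\tau|\alpha_\tau|$.

Repeat Section 5.2 with $X_c(S)=\sum_{t\in S_c}u_t$. Here $u_t\in[P]$ is congruent modulo $p_\gamma$ to the indicator of $t\in A_c$ whenever a term $(j,A)$ of color $\gamma$ uses $c$. In the definition of $\Lambda$, replace $(rP)^\ell$ by $(\ell+1)P$. Statements (6)–(9) follow as before.

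In Section 5.3, replace the choices and the equation for $y_c$ by

$$z_t\in\{0,\ u_tx'_c\}\quad(t\in c\setminus\{o_c\}),\qquad y_c=u_{o_c}x'_c+\sum_{t\in c\setminus\{o_c\}}z_t .$$

Declaring $t$ true when $z_t>0$, we again have $y=X(S)x$, so the correctness proof carries over. Each Boolean variable contributes one index and three nonzero entries. Everything else contributes $o(m)$ indices and entries. The instances therefore have order $n=m+o(m)$ and $(3+o(1))n$ nonzero entries.

An algorithm with base $2^{1-2\varepsilon}$, combined with sparsification parameter $\varepsilon$, would decide satisfiability in $2^{(1-\varepsilon+o(1))m}$ time for every fixed clause width. This contradicts SETH. □
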